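# How Much Does a Bit of Adversarial Precision Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gourdeau, Kanade, Kwiatkowska and Worrell (2022) introduced precision-bounded adversaries, whose counterexamples must remain valid throughout a ball of radius $\tau$, together with a corresponding Littlestone dimension $\mathsf{Lit}_\tau$. We ask how fast this dimension grows as the adversary becomes more precise. For every concept class on a Euclidean ball that is definable in an o-minimal structure, we prove that
$$\mathsf{Lit}_\tau(\mathcal C)=d\log_2(1/\tau)+O(1),$$
where the integer $d$ is the number of degrees of freedom of the class. This covers polynomial classifiers and fixed neural architectures with the usual activations, with no bound on the weights. The previous general upper bound has the product of the VC dimension and the input dimension in place of $d$. For semialgebraic classes with $k$ parameters, we prove an upper bound with leading coefficient $k$ and a polynomial additive term. Finally, we study robust learning with local equivalence queries against an adversary of budget $\rho$. For every $\eta>0$, we show that $(d+\eta)\log_2(\rho/\tau)+O(1)$ counterexamples suffice under any distribution on $\mathbb R^n$, bounded or not. The coefficient $d$ is optimal for classes invariant under translations and dilations.

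## 1 Introduction

A hypothesis is robust at a point, in the *exact-in-the-ball* sense, if it agrees with the target concept on a ball around that point. Gourdeau et al. (2022) showed how to achieve such robustness without distributional assumptions by using *local equivalence queries*, which search the ball around a training point for a counterexample. The number of queries is controlled by online mistake bounds.

On $\mathbb R^n$, these mistake bounds are infinite even for thresholds, since counterexamples can lie arbitrarily close to the decision boundary. The arXiv version of their paper therefore limits the adversary to a precision $\tau$, and shows that a dimension $\mathsf{Lit}_\tau$ is then the optimal mistake bound. It obtains $\log(1/\tau)+O(1)$ for thresholds and an upper bound of order $1/\tau^2$ for halfspaces.

Halving $\tau$ gives the adversary one more bit of precision. For thresholds, each such bit costs the learner one mistake. We ask what it costs for other classes.

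Two difficulties arise. First, precision is measured in the input space, and a tiny change to the parameters of a nonlinear classifier can move its decision boundary a long way. It is therefore not enough to round the parameters to accuracy $\tau$. Second, a ball of radius $\tau$ has volume of order $\tau^n$, so arguments based on volume or on discretizing the inputs lose a factor of $n$.

### 1.1 Our Contributions

Our results concern *tame* classes, meaning those definable in an o-minimal structure. The number of degrees of freedom, $\dim\mathcal C$, is the dimension of the parameter space once concepts that agree almost everywhere are identified. The bounds are information-theoretic, and we make no claims about running time.

**An Exact Growth Rate.** On a ball of radius $R$, every tame class satisfies $\mathsf{Lit}_\tau(\mathcal C)=\dim\mathcal C\cdot\log(R/\tau)+O(1)$. Each bit of precision thus costs one mistake per degree of freedom. For a neural network with $W$ weights, the cost is at most $W$, whatever the depth and input dimension. The proof also determines the minimax regret against a margin benchmark, up to an absolute constant for small $\tau$.

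**Explicit Bounds for Semialgebraic Classes.** If the class is defined by $s$ polynomials of degree at most $\Delta$ in $k$ parameters and $n$ inputs, then
$$\mathsf{Lit}_\tau(\mathcal C)\le k\log(R/\tau)+O\big(n^2k^3\log(2nks\Delta)\big).$$
Discretizing the inputs gives leading coefficient $nk$. For $n\ge2$, our bound is better once $\log(R/\tau)$ exceeds a polynomial in $n$, $k$ and $\log(s\Delta)$.

**Robust Learning on Unbounded Domains.** Every tame class on $\mathbb R^n$ is robustly learnable against a precision-bounded adversary. The sample size does not depend on $\tau$. The number of counterexamples depends on $\rho/\tau$ and not on the diameter of the data, and its cost per bit is arbitrarily close to $\dim\mathcal C$. We prove a matching lower bound, also against randomized learners, for classes invariant under translations and dilations.

### 1.2 Related Work

**Online Learning with Margins.** The dimension $\mathsf{Lit}_\tau$ adapts a notion of Ben-David et al. (2009), whose margin is measured on the output of a real-valued function. For halfspaces, mistake bounds of order $n\log(1/\tau)$ are classical (e.g., Gilad-Bachrach et al., 2004). Daniely et al. (2025) study sign networks with margins at the neurons. Gourdeau (2023) proves lower bounds for local equivalence queries in terms of a restricted Littlestone dimension.

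Closest to our work, Montasser et al. (2025) study input margins for arbitrary VC classes. They cover the input space and project the class onto the cover. On a ball in $\mathbb R^n$, this bounds $\mathsf{Lit}_\tau$ by $O(\mathsf{VC}(\mathcal C)\,n\log(2R/\tau))$, and the regret over $T$ rounds by the square root of $T$ times this quantity. They improve the bound for halfspaces by covering the parameter space instead. We obtain such an improvement for all tame classes and identify the exact coefficient.

**Entropy of Definable Families.** Definable families have finite VC dimension (Laskowski, 1992), and hence polynomial covering numbers in $L^p$ metrics for finite $p$ (see Onshuus and Quiroz, 2015). Applied at scale $\tau^n$, these bounds again lose a factor of $n$. Maříková and Walsberg (2024) study the packing dimension of general definable metrics. In that generality it can exceed the number of parameters, as the metric $|a-b|^{1/2}$ shows. The cellular parametrizations of Binyamini and Novikov (2021) offer another approach to the qualitative part of our packing bound, but we do not know how to obtain a polynomial additive term from them.

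**Techniques.** Our packing bound combines barycentric spanners (Awerbuch and Kleinberg, 2008), classical box counting (see Yomdin and Comte, 2004), and a comparison with a curve of bounded complexity. The last idea is in the spirit of the bounds on gradient trajectories of D'Acunto and Kurdyka (2006). Our query algorithm is a halving algorithm (Littlestone, 1988). Its majority votes are sparsified using the dual VC dimension, as in Moran and Yehudayoff (2016) and Hanneke et al. (2021).

## 2 Problem Set-Up

Logarithms are to base 2, and $B_r(x)$ is the closed Euclidean ball in $\mathbb R^n$. The instance space $\mathcal X$ is either $\mathbb R^n$ or a closed ball. The sign function takes values in $\{-1,0,1\}$. The first two definitions follow Gourdeau et al. (2022).

**Definition 1 (Precision-Bounded Littlestone Dimension).** Consider a complete binary tree whose internal nodes are points of $\mathcal X$, with outgoing edges labelled $0$ and $1$. It has *precision $\tau$ for $\mathcal C$* if, for every root-to-leaf path $(z_1,y_1),\dots,(z_q,y_q)$, some $c\in\mathcal C$ equals $y_i$ throughout $B_\tau(z_i)\cap\mathcal X$ for all $i$. The largest depth of such a tree is $\mathsf{Lit}_\tau(\mathcal C)$.

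**Definition 2 (Witnesses and Queries).** Let $\mathcal X=\mathbb R^n$ and fix a budget $\rho\ge\tau$. A *$\tau$-witness* for $(c,h)$ at $x$ is a ball $B_\tau(z)\subseteq B_\rho(x)$ on which $c$ and $h$ are constant and different. The *$\tau$-risk* of $h$ is the probability over $x\sim D$ that such a witness exists. Given $h$ and a sample point $x$, an *$\mathsf{LEQ}$ oracle of precision $\tau$* returns an arbitrary $\tau$-witness at $x$ as a counterexample, or reports that there is none.

We fix an o-minimal expansion of the real field, and "definable" means definable in it with real constants. The main examples are the semialgebraic sets and the sets given by first-order formulas using $+$, $\times$, $<$ and $\exp$ (Wilkie, 1996). Appendix A lists the standard facts (F1)–(F6) that we use.

**Definition 3 (Tame Classes).** A class $\mathcal C=\{c_a:a\in A\}$ of Boolean functions on $\mathcal X$ is *tame* if $A\subseteq\mathbb R^k$ and $\{(a,x):c_a(x)=1\}$ are definable. Two parameters are *equivalent* if their concepts agree almost everywhere on $\mathcal X$. We write $\dim\mathcal C$ for the dimension of a definable set of representatives of the equivalence classes.

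The class is *$(k,s,\Delta)$-semialgebraic* if $c_a(x)$ is a fixed function of the signs of $s$ polynomials in $(a,x)\in\mathbb R^k\times\mathbb R^n$ of degree at most $\Delta$.

Equivalence is a definable relation, because it says that the disagreement set has empty interior. Representatives exist by (F2), and any two sets of representatives are in definable bijection. Thus $\dim\mathcal C$ is well defined and is at most $k$.

## 3 The Growth of the Precision-Bounded Littlestone Dimension

In this section, we prove our main result.

**Theorem 4.** *Let $\mathcal C$ be a tame class on a ball of radius $R$ in $\mathbb R^n$. For $0<\tau\le R$,*
$$\mathsf{Lit}_\tau(\mathcal C)=\dim\mathcal C\cdot\log(R/\tau)+O(1),$$
*where the implied constant depends only on $\mathcal C$. If $\mathcal C$ is $(k,s,\Delta)$-semialgebraic, then also*
$$\mathsf{Lit}_\tau(\mathcal C)\le k\log(R/\tau)+O\big(n^2k^3\log(2nks\Delta)\big),$$
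*with an absolute implied constant.*

Section 3.1 proves the lower bound. Section 3.2 develops a packing bound, from which Section 3.3 derives the upper bound. Section 3.4 gives consequences and limitations.

### 3.1 Lower Bound: Independent Thresholds

We start by showing that a class with $d$ degrees of freedom contains $d$ thresholds that can be set independently.

**Lemma 5.** *Let $\mathcal C$ be tame on $\mathcal X$, with $d=\dim\mathcal C\ge1$. There are constants $\kappa,\ell>0$, points $z_1,\dots,z_d$, unit vectors $v_1,\dots,v_d$, and concepts $c_\theta\in\mathcal C$ indexed by $\theta\in[-\ell,\ell]^d$, with the following property. For every $i$ and every $t\in[-\ell,\ell]\setminus\{\theta_i\}$, the ball of radius $\kappa|t-\theta_i|$ around $z_i+tv_i$ lies in $\mathcal X$, and $c_\theta$ equals $\mathbf 1[t>\theta_i]$ on it.*

*Proof.* By passing to a $d$-dimensional cell of representatives, we may assume that the parameters range over an open box $U\subseteq\mathbb R^d$ and are pairwise inequivalent. We also replace $\mathcal X$ by its interior.

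*Step 1: the regular part of the boundary.* Let $\Sigma$ be the boundary of $\{(a,x):c_a(x)=1\}$ in $U\times\mathcal X$, and partition $\Sigma$ into $C^1$ cells. Let $Z$ be the closure of the union of the cells of dimension less than $d+n-1$ and the frontiers of the other cells. Then $\dim Z\le d+n-2$, and $\Sigma$ is a $C^1$ hypersurface near each point of $\Sigma\setminus Z$. Write its normal there as $(\alpha,\beta)\in\mathbb R^d\times\mathbb R^n$.

The set of $a$ over which some point of $\Sigma\setminus Z$ has $\beta=0$ has empty interior. Otherwise, (F1) and (F2) would give a $C^1$ choice $(a,x(a))$ of such points on an open set. Differentiating this choice would show that $\alpha=0$ too, which is impossible.

By the fibre dimension formula, the set of $a$ with $\dim Z_a\ge n-1$ or $\dim\Sigma_a=n$ also has empty interior. We shrink $U$ to avoid both sets.

Near a point of $\Sigma\setminus Z$, the label is constant on each side of $\Sigma$. Call the point *active* if the two labels differ. Let $e$ be the maximum, over $a\in U$, of the dimension of the span of the vectors $\alpha$ at active points over $a$. Choose active points $(a_0,z_1),\dots,(a_0,z_e)$ whose vectors $\alpha$ are independent. Let $v_i$ be the unit vector parallel to $\beta$ at $(a_0,z_i)$ that points to the side labelled $1$.

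Near $(a_0,z_i)$, write $x=z_i+y+tv_i$ with $y\perp v_i$. The implicit function theorem gives a definable $C^1$ function $\xi_i$ such that $\Sigma$ is locally $\{t=\xi_i(a,y)\}$. The label is $1$ above this graph and $0$ below it. Put $g_i(a)=\xi_i(a,0)$, so that $g_i(a_0)=0$. The gradient $\nabla g_i(a)$ is a nonzero multiple of the vector $\alpha$ at an active point over $a$. These $e$ gradients are independent near $a_0$.

*Step 2: $e=d$.* Suppose that $e<d$. Near $a_0$, the set $\{g_1=\dots=g_e=0\}$ then contains an injective definable $C^1$ arc $a(t)$, $t\in[0,1]$. By the maximality of $e$, the vector $\alpha$ at any active point over $a(t)$ is a combination of the $\nabla g_i(a(t))$. It is therefore orthogonal to $\dot a(t)$.

For $x\in\mathcal X$, consider the path $t\mapsto(a(t),x)$. Each of the following happens only for a null set of $x$.

1. *The path meets $Z$.* The set of $(t,x)$ with $(a(t),x)\in Z$ has dimension at most $n-1$, and so does its projection to $x$.
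2. *The path meets $\Sigma$ infinitely often, or at an endpoint.* Each $\Sigma_{a(t)}$ has dimension at most $n-1$. The set of $(t,x)$ with $(a(t),x)\in\Sigma$ thus has dimension at most $n$, and its fibre over almost every $x$ is finite.
3. *The path meets an active point at a time in $(0,1)$.* Otherwise, we could choose such a time as a $C^1$ function $t(x)$ on an open set. For every $u\in\mathbb R^n$, the vector $(\dot a\,\partial_ut,\;u)$ would be tangent to $\Sigma$. Since $\alpha\perp\dot a$, this would give $\beta=0$.

For every other $x$, the path starts and ends outside $\Sigma$. It meets $\Sigma$ finitely often, and only at points with the same label on both sides. Hence $c_{a(0)}(x)=c_{a(1)}(x)$ for almost every $x$, which contradicts inequivalence.

*Step 3: the thresholds.* The map $g=(g_1,\dots,g_d)$ is now a local diffeomorphism at $a_0$. For small $\ell$, let $c_\theta$ be the concept with parameter $a=g^{-1}(\theta)$. Let $\Lambda$ be a local Lipschitz constant for all the $\xi_i$, and put $\kappa=1/(2+2\Lambda)$.

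At $z_i+tv_i$, the quantity $t-\xi_i(a,y)$ equals $t-\theta_i$. Moving the point by at most $\kappa|t-\theta_i|$ changes this quantity by at most $|t-\theta_i|/2$, so its sign is preserved. For small enough $\ell$, all these points lie in the neighbourhoods from Step 1. ∎

We use the lemma in a discrete form. Let $t_0<\dots<t_L$ divide $[-\ell,\ell]$ into $L$ equal intervals. Let $\Theta_L$ be the set of $\theta$ whose coordinates are midpoints of these intervals, and let $B_{i,p}$ be the ball of radius $\kappa\ell/L$ around $z_i+t_pv_i$. Then
$$c_\theta\equiv\mathbf 1[t_p>\theta_i]\quad\text{on }B_{i,p},\qquad\text{for all }\theta\in\Theta_L.\tag{1}$$

*Proof of the lower bound in Theorem 4.* We may assume that $d\ge1$ and $\tau\le\kappa\ell$. Take $L=2^q$ with $q=\lfloor\log(\kappa\ell/\tau)\rfloor$. By (1), binary search on each coordinate in turn gives a tree of precision $\tau$ and depth $dq$. ∎

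### 3.2 A Packing Bound

We first record two standard consequences of bounds on connected components, with proofs.

**Lemma 6.** *Let $Y\subseteq[-1,1]^N$ be definable, of dimension at most $e$. Suppose that $Y$ meets each axis-parallel affine subspace, including $\mathbb R^N$, in at most $K$ connected components. For $0<\sigma\le1$, some grid of closed cubes of side $\sigma$ has at most $2K(6N/\sigma)^e$ cubes that meet $Y$.*

*Proof.* The projection of $Y$ onto any $e+1$ coordinates is null. So for a generic translate of the grid, $Y$ avoids all faces of codimension greater than $e$.

For each cube that meets $Y$, choose a face of least dimension that meets $Y$, possibly the cube itself. Let $j\le e$ be its codimension. Since $Y$ avoids the relative boundary of this face, the relative interior contains a whole component of the intersection of $Y$ with the affine span of the face. Charge the cube to that component.

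Each component is charged at most $2^j$ times. At most $(3N/\sigma)^j$ grid subspaces of codimension $j$ meet $[-1,1]^N$. Summing over $j\le e$ gives the bound. ∎

**Lemma 7.** *For every definable family of subsets of $\mathbb R^n$, there is a constant $K_0\ge 1$ with the following property. If a member $S$ occupies at least a fraction $\gamma$ of a ball $B$ of radius $\tau$, then $S\cap B$ contains a ball of radius $\gamma\tau/K_0$. For sets defined by the signs of two polynomials of degree at most $\Delta$, one can take $\log K_0=O(n^2\log(2n\Delta))$.*

*Proof.* Rescale so that $B$ is the unit ball, of volume $\omega_n$. The rescaled sets still form a definable family. The boundary $Y$ of $S\cap B$ has dimension at most $n-1$, and by (F3) it satisfies the hypothesis of Lemma 6 with a uniform $K$.

Take $\sigma=\gamma\omega_n/(4K(6n)^{n-1})\le1$. The cubes meeting $Y$ have total volume at most $\gamma\omega_n/2$. Some cube therefore meets $S\cap B$ but not $Y$, and so lies in $S\cap B$. It contains a ball of radius $\sigma/2$.

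In the polynomial case, enlarge $Y$ to the union of the unit sphere and the zero sets in $B$ of the nonzero defining polynomials. Then bound $K$ by (F5), and use $\omega_n\ge n^{-n/2}$. ∎

Now let $P_1,\dots,P_s:\mathbb R^k\times\mathbb R^n\to\mathbb R$ be definable $C^1$ functions, with $k\ge1$. Call parameters $a,b$ *$r$-separated* if there are an index $j$ and a ball $B_r(z)\subseteq[-1,1]^n$ on which $\operatorname{sgn}P_j(a,\cdot)$ and $\operatorname{sgn}P_j(b,\cdot)$ are constant and different.

**Proposition 8.** *For $0<r\le1$, every pairwise $r$-separated set has at most $K_1r^{-k}$ elements, where $K_1$ does not depend on $r$. For fixed $s$, the constant $K_1$ is uniform when the $P_j$ range over a definable family. For polynomials of degree at most $\Delta$, one can take $\log K_1=O(n^2k^3\log(2nks\Delta))$.*

The idea is as follows. As $a$ varies, the graphs of the functions $P_j(a,\cdot)$ move in $\mathbb R^{n+1}$. We choose $k$ points on these graphs whose motion controls the motion of all the others. The positions of these points range over a bounded $k$-dimensional set, and we round the positions instead of the parameters.

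*Proof.* Let $A$ be a finite pairwise separated set, and fix a separating ball for each pair. We make three normalizations.

- Rescale the parameters so that $A\subseteq[-1,1]^k$.
- Multiply the $P_j$ by a large constant so that, on each separating ball, whichever of the two functions is nonzero has absolute value greater than $1$.
- Add the functions $P_{s+i}(a,x)=a_i$ for $1\le i\le k$.

By Lagrange interpolation in $j$, write $P_j(a,x)=F(a,j,x)$ for a single function $F$. The two scaling factors are treated as extra parameters of a definable family, so no constant below depends on $A$.

*Step 1: the controlling points.* For $a\in[-1,1]^k$, define
$$\Omega_a=\big\{(j,x)\in\{1,\dots,s+k\}\times[-1,1]^n:\ |F(a,j,x)|\le1\big\},$$
and for $u\in\Omega_a$ put
$$w(a,u)=\frac{\nabla_aF(a,u)}{\sqrt{1+\|\nabla_xF(a,u)\|^2}}\in\mathbb R^k.$$
The set $\Omega_a$ is compact. Let $\mathbf u(a)=(u_1,\dots,u_k)$ be the lexicographically least tuple in $\Omega_a^k$ that maximizes $|\det(w(a,u_1),\dots,w(a,u_k))|$. The added functions make this maximum at least $1$. By Cramer's rule, every $u\in\Omega_a$ satisfies
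$$w(a,u)=\sum_{i=1}^k\lambda_i\,w(a,u_i)\quad\text{for some }\lambda\in[-1,1]^k.\tag{2}$$

For any tuple $\mathbf u\in\Omega_a^k$, with $u_i=(j_i,x_i)$, let
$$\phi(a,\mathbf u)=\big(x_i,\,F(a,u_i)\big)_{i\le k}\in[-1,1]^N,\qquad N=k(n+1).$$
Put $\Phi(a)=\phi(a,\mathbf u(a))$. This map is definable, though it need not be continuous.

*Step 2: covering the parameter space.* Let $K$ bound the number of components of
$$\{(a,\mathbf u(a),\Phi(a)):\ \Phi(a)\in Q\},\tag{3}$$
where $Q$ is any product of closed intervals, possibly degenerate. We also take $K$ large enough for the definable family (6) below, whose parameters include $Q$. Such a $K$ exists by (F3). Set $\sigma=r/(2NK)$.

The image of $\Phi$ has dimension at most $k$, and coordinate projections do not increase the number of components. By Lemma 6, the image is covered by $2K(6N/\sigma)^k$ cubes of side $\sigma$. The preimage of each cube has at most $K$ components. Thus $[-1,1]^k$ is covered by at most
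$$2K^2\big(12N^2K/r\big)^k\tag{4}$$
connected sets, each mapped by $\Phi$ into one cube of side $\sigma$. It suffices to show that none of these sets contains two elements of $A$.

*Step 3: a curve of nearest points.* Suppose that one such set $W$, with cube $Q$, contains distinct $b,b'\in A$. Let $j$ and $B_r(z)$ separate them, where $|P_j(b,\cdot)|>1$ on the ball. Define
$$\psi(a)=\min_{x\in\mathbb R^n}\sqrt{\|x-z\|^2+P_j(a,x)^2}.$$
This function is continuous, because the minimum can locally be restricted to a fixed compact set. We have $\psi(b)\ge r$. Also, $P_j(\cdot,z)$ has different signs at $b$ and $b'$, so it vanishes at some point of $W$, and $\psi=0$ there. Hence $\psi$ takes every value $t\in(0,r)$ on $W$.

For $t\in(0,r)$, let $E_t$ be the set of tuples $(a,\mathbf u,x,\lambda)$ satisfying
$$
\begin{gathered}
a,\lambda\in[-1,1]^k,\qquad \mathbf u\in\Omega_a^k,\qquad \phi(a,\mathbf u)\in Q,\\
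\|x-z\|^2+P_j(a,x)^2=t^2,\qquad x-z+P_j(a,x)\nabla_xP_j(a,x)=0,\\
w(a,(j,x))=\textstyle\sum_i\lambda_i\,w(a,u_i).
\end{gathered}
$$
This set is compact. To see that it is nonempty, take $a\in W$ with $\psi(a)=t$, take $\mathbf u=\mathbf u(a)$, and let $x$ attain the minimum. Then $(j,x)\in\Omega_a$, since $t<r\le1$, and (2) supplies $\lambda$.

Select the lexicographically least point of each $E_t$. This gives a definable curve, which is $C^1$ outside finitely many values of $t$. The indices $j_i$ are locally constant wherever it is $C^1$. Let $y(t)\in Q$ be the value of $\phi$ along the curve.

*Step 4: the curve does not fit in $Q$.* Differentiate the first equation in the middle row and substitute the second. This gives $t=P_j\langle\nabla_aP_j,\dot a\rangle$. The same two equations give $t=|P_j|\sqrt{1+\|\nabla_xP_j\|^2}$. Therefore
$$|\langle w(a,(j,x)),\dot a\rangle|=1.$$
For each $i$, the chain rule gives
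$$\langle\nabla_aF(a,u_i),\dot a\rangle=\tfrac{d}{dt}F(a,u_i)-\langle\nabla_xF(a,u_i),\dot x_i\rangle.$$
By the Cauchy–Schwarz inequality, $|\langle w(a,u_i),\dot a\rangle|\le\big\|\tfrac d{dt}(x_i,F(a,u_i))\big\|$. Since $|\lambda_i|\le1$, we obtain
$$1\le\sum_{l=1}^N|\dot y_l(t)|.\tag{5}$$

On the other hand, the level sets
$$\{t\in(0,r):\ y_l(t)=v\}\tag{6}$$
belong to a single definable family, with parameters including $j,z,r,Q,l$ and $v$. By our choice of $K$, each has at most $K$ components. A point with $\dot y_l\ne0$ is isolated in its level set. The intervals on which $\dot y_l\neq0$ thus have images that cover each value at most $K$ times. These images lie in an interval of length $\sigma$, so $\int_0^r|\dot y_l|\,dt\le K\sigma$.

Integrating (5) gives $r\le NK\sigma=r/2$, a contradiction. So (4) bounds $|A|$.

*Step 5: the polynomial case.* Here $F$ has degree at most $\Delta+s+k$. In (3), we compare determinants by squaring and clearing denominators. In $E_t$, we represent the $k+1$ square roots by extra variables, placed last in the lexicographic order.

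Being a lexicographically least maximizer, or a lexicographically least point, is expressed by one block of universal quantifiers. Thus (3) and (6) are projections of sets of the form in (F5), with $O(nk)$ variables. Their degrees and numbers of atoms are $(2nks\Delta)^{O(1)}$. It follows that $\log K=O(n^2k^2\log(2nks\Delta))$, and (4) gives the stated bound on $K_1$. ∎

### 3.3 Upper Bound: Small Covers

We state the resulting cover for several balls at once, since Section 4 needs this form.

**Theorem 9.** *Let $\mathcal C$ be tame on $\mathcal X$, with $d=\dim\mathcal C$. For every $m$ there is a constant $K_2$ with the following property. Given $m$ balls of radius $\rho$ in $\mathcal X$, and given $0<\tau\le\rho$ and $0<\gamma\le1$, there is a set $G\subseteq\mathcal C$ such that:*

1. $|G|\le K_2\,(\rho/(\gamma\tau))^d$;
2. *for every $c\in\mathcal C$, some $g\in G$ disagrees with $c$ on less than a fraction $\gamma$ of every $\tau$-ball contained in one of the $m$ balls.*

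*For a $(k,s,\Delta)$-semialgebraic class, this holds with $k$ in place of $d$ and $\log K_2=O(n^2k^3\log(2nks\Delta m))$.*

*Proof.* If $d=0$, take all the representatives. Otherwise, the representatives form finitely many cells of dimension at most $d$, so they are the image of a definable map on $\mathbb R^d$. Use this map to parametrize them, and extend the concepts by zero outside $\mathcal X$.

Cells are locally closed, so every definable set is a Boolean combination of closed definable sets. By (F4), $c_a(x)$ is therefore a function of the signs of finitely many definable $C^1$ functions $P_1,\dots,P_s$. For the semialgebraic statement, we keep the original parameters and polynomials.

Let the balls be $B_\rho(x_1),\dots,B_\rho(x_m)$. Call $c_a$ and $c_b$ *far* if they disagree on at least a fraction $\gamma$ of some $\tau$-ball inside one of them. In that case, for some $j$, the pair $(\operatorname{sgn}P_j(a,\cdot),\operatorname{sgn}P_j(b,\cdot))$ equals one fixed pair of distinct signs on at least a fraction $\gamma/(6s)$ of that $\tau$-ball.

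By Lemma 7, $a$ and $b$ are then $r$-separated for the $ms$ functions $P_j(a,x_i+\rho x)$, with $r=\gamma\tau/(6sK_0\rho)$. These functions lie in a definable family with parameters $x_i$ and $\rho$. Proposition 8 thus bounds the size of every pairwise far set. A maximal such set has both properties. ∎

*Proof of the upper bounds in Theorem 4.* Assume that $\mathcal X=B_R(0)$. Apply Theorem 9 to this one ball, with precision $\tau/2$ and $\gamma=1/2$.

For $z\in\mathcal X$, the ball of radius $\tau/2$ around $(1-\tau/(2R))z$ lies in $B_\tau(z)\cap\mathcal X$. For $g\in G$, let $\hat g(z)$ be the majority label of $g$ on this ball, by volume. Every $c\in\mathcal C$ then has some $g\in G$ such that, for all $z$ and $y$,
$$c\equiv y\text{ on }B_\tau(z)\cap\mathcal X\quad\Longrightarrow\quad\hat g(z)=y.\tag{7}$$

Two leaves of a tree of precision $\tau$ require opposite labels at the node where their paths split. They therefore correspond to different elements of $G$. Hence $\mathsf{Lit}_\tau(\mathcal C)\le\log|G|$, which gives both bounds. ∎

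### 3.4 Consequences and Limitations

**Remark 10.** The points $z_i$ in Lemma 5 are shattered, so $\dim\mathcal C\le\mathsf{VC}(\mathcal C)$.

For a class on $\mathbb R^n$, restriction to a ball cannot increase $\dim\mathcal C$. Moreover, some ball contains all the thresholds of Lemma 5, and by Theorem 4 the restriction to that ball has dimension exactly $\dim\mathcal C$. If $\mathcal C$ is invariant under translations and dilations of the input, the same is true of every ball.

**Corollary 11.** *On a ball of radius $R$ in $\mathbb R^n$:*

1. *Polynomial threshold functions of degree at most $\Delta$ have $\mathsf{Lit}_\tau=\big(\binom{n+\Delta}{\Delta}-1\big)\log(R/\tau)+O(1)$.*
2. *A fixed feedforward architecture with $W$ real parameters, built from arithmetic, sign, ReLU, sigmoid, tanh and softmax gates, has $\mathsf{Lit}_\tau=d\log(R/\tau)+O(1)$ for an integer $d\le W$.*

*Proof.* The second class is definable using $\exp$, so Theorem 4 applies. For the first, Remark 10 lets us compute the dimension on $\mathbb R^n$. Positive scaling preserves a concept, which gives the upper bound on the dimension.

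Now consider polynomials close to $\prod_{j=1}^\Delta(x_1-j)$ in which $x_1^\Delta$ has coefficient $1$. On every line parallel to the first axis and within distance $1$ of it, such a polynomial is monic with $\Delta$ simple roots. Two equivalent polynomials have the same roots on almost all of these lines, so they are equal. This gives a pairwise inequivalent family of the required dimension. ∎

We next consider the agnostic benchmark of Montasser et al. (2025). On a sequence of $T$ labelled points, a concept is charged for $(z,y)$ unless it equals $y$ throughout $B_\tau(z)\cap\mathcal X$. The regret is the learner's expected number of ordinary mistakes minus the least total charge of a concept.

**Corollary 12.** *Let $\mathcal C$ be tame on a ball of radius $R$, with $d=\dim\mathcal C\ge1$. For all sufficiently small $\tau$ and all $T\ge\mathsf{Lit}_\tau(\mathcal C)$, the minimax regret is $\Theta\big(\sqrt{Td\log(R/\tau)}\big)$, with absolute implied constants.*

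*Proof.* By (7), the best of the experts $\hat g$ makes no more mistakes than the least total charge. Exponential weights therefore has regret $O(\sqrt{T\log|G|})$ (Cesa-Bianchi and Lugosi, 2006).

For the lower bound, we follow Ben-David et al. (2009). Split the rounds into $\mathsf{Lit}_\tau(\mathcal C)$ nearly equal blocks. In each block, present the current node of a deepest tree with uniformly random labels, and then descend along the majority label. In a block of length $b$, the learner expects $b/2$ mistakes, while the concept at the final leaf expects a charge of $b/2-\Omega(\sqrt b)$. Summing over the blocks and applying Theorem 4 completes the proof. ∎

The following examples show the limits of Theorem 4.

**Example 13 (Finite VC dimension is not enough).** For $x\in[0,1)^n$, let $\mu(x)\in[0,1)$ interleave the binary digits of the coordinates. The class $\mathbf 1[\mu(x)\ge a]$, extended by zero to a ball, has one parameter and VC dimension $1$. The $2^{nq}$ dyadic cubes of side $2^{-q}$ are mapped into disjoint intervals. Binary search therefore gives $\mathsf{Lit}_\tau\ge nq$ whenever $\tau<2^{-q-1}$. So the factor $n$ in the earlier bound is needed for general VC classes.

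**Example 14 (Balls differ from grids).** Fix a vector $w$ with rationally independent entries. The class $\mathbf 1[\langle w,x\rangle\ge a]$ has one degree of freedom. However, $\langle w,\cdot\rangle$ is injective on the points with $q$-bit coordinates, so the ordinary Littlestone dimension on that grid is $nq$. An adversary limited by the length of its counterexamples can thus force $n$ times as many mistakes per bit.

**Example 15 (The additive term must depend on $n$).** Let $R=2\sqrt n$, and consider the class $\mathbf 1[P(x)\ge a]$ with
$$P(x)=x_1+\sum_{i=2}^n2^{i-1}(3x_i-x_i^3).$$
Here $k=s=1$ and $\Delta=3$. On the $2^{n-1}$ segments $[-1,1]\times\{\pm1\}^{n-1}$, the gradient of $P$ is $(1,0,\dots,0)$. Their images are intervals of length $2$ whose centres are at least $8$ apart. For small $\tau$, balls of radius $\tau$ spaced $5\tau$ apart along these segments have disjoint images. There are at least $2^n/(5\tau)$ such balls, so $\mathsf{Lit}_\tau\ge\log(R/\tau)+n-O(\log n)$.

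## 4 Robust Learning with Local Equivalence Queries

In this section, we return to robust learning, now on all of $\mathbb R^n$. The hypotheses need some restriction: a function that is constant on no ball has no witnesses, and so has $\tau$-risk zero against every target. We require all queried and output hypotheses to lie in a tame class $\mathcal H$ that does not depend on $\tau$.

### 4.1 A Distribution-Free Upper Bound

**Theorem 16.** *Let $\mathcal C$ be tame on $\mathbb R^n$, with $d=\dim\mathcal C$, and let $0<\eta,\epsilon,\delta<1/2$. There are a tame class $\mathcal H$ and a sample size $m=O_{\mathcal C,\eta}\big(\frac1\epsilon\log\frac1{\epsilon\delta}\big)$ such that the following holds for all $0<\tau\le\rho$, with*
$$M=(d+\eta)\log(\rho/\tau)+O_{\mathcal C,\eta,m}(1).$$

1. *With an oracle of precision $\tau$, a learner using $\mathcal H$ achieves $\tau$-risk at most $\epsilon$ with probability at least $1-\delta$, for every target and every distribution on $\mathbb R^n$. It uses $m$ examples, receives at most $M$ counterexamples, and makes at most $m(M+1)$ queries.*
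2. *There is a constant $K_3=K_3(\mathcal C,\eta)$ such that, with an oracle of precision $\tau/K_3$, the same risk is achieved with at most $m+M$ queries and an output in $\mathcal C$.*

*Proof.* Choose $0<\gamma<1/4$ so that $d/\log\frac{2}{1+4\gamma}\le d+\eta$. The sets $\{a:c_a(z)=1\}$, for $z\in\mathbb R^n$, have finite VC dimension by (F3). By (F6), there is an odd $t=t(\mathcal C,\gamma)$ such that every finite nonempty $V\subseteq\mathcal C$ has $t$ members, possibly repeated, whose average is everywhere within $\gamma$ of the average of $V$. Let $h_V$ be their majority vote. At each point, at least a fraction $1/2-\gamma$ of $V$ agrees with $h_V$.

Let $\mathcal H\supseteq\mathcal C$ be the tame class of majority votes of $t$ concepts. The sets
$$\{x:\ (c,h)\text{ has a }\tau\text{-witness at }x\}$$
form one definable family as $c\in\mathcal C$, $h\in\mathcal H$, $\rho$ and $\tau$ vary. By (F3) and (F6), with probability at least $1-\delta$, every $h\in\mathcal H$ with no witness at any of the $m$ sample points has $\tau$-risk at most $\epsilon$. It remains to find such an $h$.

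Apply Theorem 9 to the $\rho$-balls around the sample points. Let $g^*\in G$ be the element that it provides for the target. Start with $V=G$, and query $h_V$ at the sample points in turn. When a witness $B$ is returned, delete every $g\in V$ that agrees with $h_V$ on at least a fraction $\gamma$ of $B$. Then restart the scan.

The concept $g^*$ is never deleted, since $h_V$ is wrong throughout $B$. On average over $g\in V$, the fraction of $B$ on which $g$ agrees with $h_V$ is at least $1/2-\gamma$. If a fraction $f$ of $V$ is deleted, this average is at most $f+\gamma$. Hence $f\ge1/2-2\gamma$, and the number of counterexamples is at most
$$\frac{\log|G|}{\log\frac2{1+4\gamma}}\le M.$$
Each scan uses at most $m$ queries, and every scan but the last ends with a counterexample. This proves the first part.

For the second part, Lemma 7 gives a constant $K_3$ such that every $h\in\mathcal H$ is constant on some ball of radius $\tau'=\tau/K_3$ inside any given $\tau$-ball. Run the algorithm at precision $\tau'$, but never restart the scan. Instead, stay at each sample point $x_i$ until some hypothesis $h_i$ has no witness there. This uses at most $m+M$ queries, after increasing the constant in $M$.

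Output any $c'\in\mathcal C$ such that, for every $i$, the pair $(c',h_i)$ has no $\tau'$-witness at $x_i$. The target $c$ is one such concept. Suppose that $(c,c')$ had a $\tau$-witness at some $x_i$. Then $h_i$ would be constant on a $\tau'$-ball inside it, and this ball would be a witness for $(c,h_i)$ or for $(c',h_i)$. Both are impossible. So $c'$ has no $\tau$-witness on the sample. ∎

For halfspaces, the Perceptron-based bound of Gourdeau et al. (2022) is $O(mR^2/\tau^2)$ queries when all perturbed points have norm at most $R$. Theorem 16 needs no such $R$ and is logarithmic in $1/\tau$, although its algorithm is not efficient.

### 4.2 A Matching Lower Bound

The lower bound needs more than Theorem 4, because a witness must be a ball on which the hypothesis is also constant, and because the learner may randomize.

**Theorem 17.** *Let $\mathcal C$ and $\mathcal H$ be tame on $\mathbb R^n$. Fix a ball $B_\rho(x_0)$, and let $d$ be the dimension of the restriction of $\mathcal C$ to it. Let $D$ be the point mass at $x_0$, and let $0<\tau'\le\tau\le\rho$. Suppose that a randomized learner using $\mathcal H$ achieves $\tau$-risk less than $1$ with probability at least $1/2$, for every target and every oracle of precision $\tau'$. Then in the worst case it receives at least*
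$$d\log(\rho/\tau)-O(1)$$
*counterexamples, where the implied constant does not depend on $\tau$ or $\tau'$.*

*Proof.* We may assume that $d\ge1$ and that $\tau$ is small. By Lemma 7, there is a constant $K$ such that each $h\in\mathcal H$ is constant on some $\tau$-ball inside any ball of radius $K\tau$. Apply Lemma 5 inside $B_\rho(x_0)$, and use (1) with $L=\lfloor\kappa\ell/(K\tau)\rfloor$. The target is $c_\theta$, with $\theta$ uniform on $\Theta_L$.

For each $h$, fix a $\tau$-ball inside each $B_{i,p}$ on which $h$ is constant, and call its value there $h_{i,p}$. A *test* of $h$ on coordinate $i$ works as follows.

- If $h_{i,0}=1$ or $h_{i,L}=0$, the test fails. The corresponding $\tau$-ball is a witness for every $\theta$.
- Otherwise, take the least $p$ with $h_{i,p}=1$. The test succeeds if $t_{p-1}<\theta_i<t_p$. If $\theta_i<t_{p-1}$, it fails with the witness inside $B_{i,p-1}$. If $\theta_i>t_p$, it fails with the witness inside $B_{i,p}$.

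The oracle tests coordinates $1,2,\dots,d$ in order. It returns the witness from the first failure, shrunk to radius $\tau'$. If all tests succeed, it gives any valid answer. An output of $\tau$-risk less than $1$ passes all the tests, and we treat it as a final query.

Suppose that the learner always receives at most $q$ counterexamples. In a successful run, some coordinate then has its first successful test after at most $q/d$ failures on that coordinate.

Fix $i$, the other coordinates of $\theta$, the learner's random bits, and the label of $x_0$ shown to the learner. No later coordinate is tested before the first success on coordinate $i$. Until then, the interaction depends on $\theta_i$ only through the failed tests on coordinate $i$, each of which has at most two outcomes. Each test succeeds for at most one value of $\theta_i$. So fewer than $2^{q/d+1}$ values lead to a success after at most $q/d$ failures.

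A union bound over the $d$ coordinates and the two labels of $x_0$ gives
$$\frac12\le\frac{2d\cdot2^{q/d+1}}{L}.$$
Hence $q\ge d\log(L/(8d))$, as required. ∎

By Remark 10, the two theorems involve the same $d$ whenever $\mathcal C$ is invariant under translations and dilations. This includes polynomial threshold functions, intersections of a fixed number of halfspaces, and networks whose inputs enter only through a fully connected affine layer. For such classes, the infimum over tame hypothesis classes of the asymptotic number of counterexamples per bit is exactly $\dim\mathcal C$.

## 5 Conclusion

We have shown that, for tame classes, each bit of adversarial precision costs one mistake per degree of freedom. The same coefficient governs local equivalence queries for classes invariant under translations and dilations, and locality removes the need for a bounded instance space.

We close with three questions for future work:

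1. Can the additive term for semialgebraic classes be reduced to $O(nk\log(2nks\Delta))$? This would make the bound useful at much coarser precision.
2. Is the additive query bound in the second part of Theorem 16 achievable when the oracle and the adversary have exactly the same precision?
3. For which nonlinear classes can the optimal coefficient be approached in polynomial time?

## A Useful Results

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. A *definable family* is the collection of fibres $Y_a=\{x:(a,x)\in Y\}$ of a definable set $Y$. We set $\dim\emptyset=-\infty$. Unless otherwise attributed, the facts below are in van den Dries (1998).

**(F1) Cells and dimension.**

- Every definable set is a finite disjoint union of $C^1$ cells. These are locally closed $C^1$ submanifolds, each definably diffeomorphic to some $\mathbb R^e$. The dimension of the set is the largest such $e$.
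- A definable function on an open set is $C^1$ outside a relatively closed definable set of smaller dimension.
- Definable maps do not increase dimension.
- The set $W$ of $a$ with $\dim Y_a=e$ is definable, and the part of $Y$ over $W$ has dimension $\dim W+e$. This is the fibre dimension formula.
- The frontier $\overline Y\setminus Y$ of a nonempty definable set has smaller dimension than $Y$. The boundary of a definable subset of $\mathbb R^p$ has dimension less than $p$.
- For a definable subset of $\mathbb R^p$, the following are equivalent: it has dimension less than $p$, it has empty interior, it is nowhere dense, and it is null.

**(F2) Definable choice.** A definable family of nonempty sets has a definable choice function. A definable equivalence relation has a definable set of representatives.

**(F3) Uniform finiteness.** The members of a definable family have a uniformly bounded number of connected components. The family also has finite VC dimension (Laskowski, 1992).

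**(F4) Zero sets** (van den Dries and Miller, 1996, 4.22). Every closed definable subset of $\mathbb R^p$ is the zero set of a definable $C^1$ function on $\mathbb R^p$.

**(F5) Counting components.** Let $\varphi(y,y')$ be a Boolean combination of at most $S\ge2$ polynomial sign conditions of degree at most $S$, where $y$ and $y'$ each have at most $p$ variables. Then $\{y:\forall y'\,\varphi(y,y')\}$ has at most $S^{O(p^2)}$ connected components.

Indeed, Theorem 1.2 of Renegar (1992) writes this set as a union of $S^{O(p^2)}$ sets, each a conjunction of $S^{O(p)}$ sign conditions of degree $S^{O(p)}$. A conjunction of $J$ sign conditions of degree at most $\Delta$ in $p$ variables has $(2J\Delta)^{O(p)}$ components (Basu et al., 2006, Chapter 7).

**(F6) Sampling** (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). Consider a definable family of VC dimension at most $v\ge1$, and any distribution. For every $\gamma>0$ and every $t$ that is sufficiently large in terms of $v$ and $\gamma$, some sample of size $t$ from the distribution estimates the probability of every member to within $\gamma$. Moreover, with probability at least $1-\delta$, a random sample of size $O\big(\frac1\epsilon(v\log\frac1\epsilon+\log\frac1\delta)\big)$ meets every member of probability greater than $\epsilon$.
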